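# Noise-Tolerant Quantum Learning as a Barrier to Classical Black-Box Security Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Servedio showed that any one-way function yields a concept class which can be learned exactly from quantum membership queries but not from classical ones. We show that a separation proved in this way must be fragile. Suppose the key of an efficiently computable concept can be recovered in quantum polynomial time, either from uniform quantum examples or, when valid keys are recognizable, from a membership oracle with an inverse polynomial fraction of errors. Then any classical polynomial-time black-box reduction which bases the *classical* hardness of learning on a bounded-round assumption yields a polynomial-time quantum attack on that assumption.

This has consequences for classical cryptography. No such reduction can base a pseudorandom function secure against XOR related-key attacks, a chosen-input correlation-robust hash function, or any instantiation of the Even–Mansour cipher on a bounded-round post-quantum assumption. In particular, with classical polynomial-time reductions, none of them has a fully black-box construction from one-way permutations or collision-resistant hash functions.

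## 1 Introduction

An algorithm which queries a function in superposition can sometimes identify it efficiently even though the function looks random to every efficient classical observer. In learning theory this separates quantum from classical membership queries. In cryptography it gives key-recovery attacks on several well-known constructions.

A common objection to such results is that the owner of a classical function has no reason to answer a superposition of queries. One would like to know whether a quantum learning algorithm says anything about the world in which all queries are classical.

We show that it does. A security proof is a reduction, and a reduction is a program which answers the adversary's queries. Anyone with a quantum computer can run that program in superposition. If the quantum learner tolerates a little noise, this turns a proof of classical security into a quantum algorithm for the underlying problem.

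### 1.1 Previous Work

Bshouty and Jackson [7] introduced learning from quantum examples. Servedio and Gortler [31] separated efficient quantum and classical learning assuming that factoring is hard. Servedio [30] obtained a separation for exact learning with membership queries from any one-way function, including one which resists quantum attack. His learner uses Simon's algorithm [32] to find a password, and then reads the description of the target from a few inputs named by the password. Corrupting those inputs defeats it.

Other quantum key-recovery algorithms use no such special inputs. They apply to the Legendre function [10], to the Even–Mansour cipher [22], and to block ciphers under XOR related-key queries [29]. The classical security of these objects has been difficult to base on standard assumptions.

Related-key security was formalized by Bellare and Kohno [4]. Bellare and Cash [3] achieved it for certain algebraic relations under the decisional Diffie–Hellman assumption. For XOR, the construction of Abdalla, Benhamouda and Passelègue [1] uses multilinear maps. Goldenberg and Liskov [16] asked whether traditional primitives suffice for related-key security, and ruled out the approach through hard-core bits with typical proofs.

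Our proof follows the method of simulating an inefficient adversary [15, 27, 34]. The closest classical work is that of Pass [27], who rewinds a reduction to extract witnesses and thereby excludes reductions from bounded-round assumptions. The use of many sequential queries, and the recursive rewinding schedule, come from that paper and from concurrent zero knowledge [21, 28].

Classical reductions are known to carry quantum attacks back to the assumption in various games with few messages [6, 8, 26, 33]. In those results the quantum attacker communicates classically. For games with many queries the transfer can fail even for such attackers [24]. We obtain a transfer for games with many queries, starting from an attacker who needs superposition access.

### 1.2 Our Results

Throughout the paper, a *black-box proof* is a classical polynomial-time reduction which uses the adversary as an oracle. It may rewind the adversary and interleave many executions. The construction being analyzed is unrestricted. An assumption is *bounded-round* if it is a game with a fixed polynomial number of rounds, and *post-quantum* if no polynomial-time quantum algorithm breaks it. One-wayness, collision resistance, learning with errors and indistinguishability obfuscation are all bounded-round assumptions. Section 2 gives precise definitions.

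**Theorem 1.** *Let $C$ be a class of polynomial-time computable concepts indexed by keys. Suppose a polynomial-time quantum algorithm outputs the key of every target in $C$ with probability at least $2/3$ in one of the following settings:*

*(a) it receives uniform quantum examples; or*

*(b) it makes quantum membership queries to any function which differs from the target on at most a $\delta$ fraction of inputs, where $1/\delta$ is a fixed polynomial and the keys of $C$ are recognizable in polynomial time.*

*Then there is no black-box proof, from bounded-round post-quantum assumptions, that keys of $C$ are hard to find with classical membership queries.*

The noise rate in (b) is the right one.

**Theorem 2.** *Let $\delta(n)>0$ be negligible, with $\lfloor\log(1/\delta)\rfloor$ computable in polynomial time. From any one-way function one can construct a class which satisfies (b) with this $\delta$, and whose classical hardness has a black-box proof from one-wayness.*

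Our main application concerns primitives whose definitions make no reference to quantum computation.

**Theorem 3.** *No efficiently computable construction of any of the following, with keys of length $\omega(\log n)$, has a black-box proof of classical security from bounded-round post-quantum assumptions:*

*(i) a hash function which is correlation robust on chosen inputs;*

*(ii) a pseudorandom function or permutation secure against XOR related-key attacks;*

*(iii) a public permutation for which the Even–Mansour cipher is pseudorandom.*

*Unconditionally, none of them has a fully black-box construction, with a classical polynomial-time reduction, from one-way permutations or from collision-resistant hash functions.*

The last sentence is a purely classical statement. For XOR relations and fully black-box constructions, it answers the question of [16] in the negative. Section 6 also treats the Legendre function and circular correlation robustness.

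These theorems do not say that the primitives are insecure. They also do not cover quantum reductions, superpolynomial-time reductions, or reductions which use the adversary's code.

The idea of the proof is as follows. An inefficient adversary asks many random queries, one at a time, and finds a consistent key by exhaustive search. A reduction which obtains a key from this adversary has answered the queries correctly, so it should contain a good predictor for the concept. Running the quantum learner on that predictor recovers the key efficiently.

There are two obstacles. The reduction may try both answers to every query, so it need not commit to a prediction. We deal with this by a halving argument on its tree of attempts. The predictor may also call the adversary itself. We answer those calls recursively, in superposition.

## 2 Preliminaries

The security parameter is $n$, and estimates are for sufficiently large $n$. We abbreviate probabilistic and quantum polynomial time by p.p.t. and q.p.t.

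A *keyed family* consists of functions $c_{\pi,k}:\{0,1\}^m\to\{0,1\}$ computable in polynomial time from $\pi$, $k$ and the input. The public parameter $\pi$, which may be empty, is given to all learners. The key $k$ has $\kappa$ bits. The lengths $m,\kappa,|\pi|$ are polynomially bounded, efficiently computable functions of $n$. A concept class is a set of pairs $(\pi,k)$.

We write $\mathrm{dist}(f,g)=\Pr_x[f(x)\ne g(x)]$. A quantum membership query to $f$ is the map $|x,b\rangle\mapsto|x,b\oplus f(x)\rangle$. A uniform quantum example is the state $2^{-m/2}\sum_x|x,f(x)\rangle$.

**Fact 1.** *If two unit vectors have real inner product at least $1-\eta\ge0$, then their $q$-th tensor powers have trace distance at most $\sqrt{1-(1-\eta)^{2q}}\le\sqrt{2q\eta}$.*

An *$r$-round game* consists of a threshold $\tau(n)$ and a classical probabilistic challenger, not necessarily efficient. The challenger exchanges at most $r(n)$ rounds of classical messages with a player and then decides whether the player wins. A player *breaks* the game if it wins with probability at least $\tau(n)+1/\mathrm{poly}(n)$ for infinitely many $n$. The game is *post-quantum* if no q.p.t. player breaks it.

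An *$M$-query adversary* is a deterministic procedure, of unlimited running time, which receives $\pi$ and makes at most $M$ classical queries. We identify it with its next-message function. This function maps $\pi$ and a list of answers to the next query or to the final output.

We use two notions of success. For key recovery, an adversary is *successful* if it outputs $k$ for every pair $(\pi,k)$ in the class. For pseudorandomness, it is successful if its distinguishing advantage is at least $1/4$. Demanding so much of the adversary only strengthens our impossibility results.

**Definition 1.** A *black-box proof from $r$-round games* supplies, for every polynomial $M$, an $r$-round game, a p.p.t. oracle machine $R$ and a polynomial $Q$ with the following property. For all large $n$ and every $M(n)$-query adversary $A$ which is successful at length $n$, the player $R^A$ wins with probability at least $\tau(n)+1/Q(n)$. The proof is *from bounded-round post-quantum assumptions* if $r$ is a polynomial and all these games are post-quantum.

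Thus the game and the reduction may depend on $M$, but $r$ may not. Some restriction of this kind is necessary, since otherwise the assumption could be the desired conclusion itself.

A distribution $\mathcal A$ on adversaries is *$r$-simulatable* if for every p.p.t. $R$ and polynomial $Q$ there is a q.p.t. player $S$ such that, in every $r$-round game,
$$\Big|\Pr[S\text{ wins}]-\Pr_{A\sim\mathcal A}[R^A\text{ wins}]\Big|\le 1/Q(n).$$
This property is preserved when the adversary is modified by a polynomial-time oracle procedure, since that procedure can be made part of $R$.

**Lemma 1.** *Let $\mathcal A$ be an $r$-simulatable distribution on adversaries making polynomially many queries, and let $\nu$ be negligible. If $A\sim\mathcal A$ is successful with probability at least $1-\nu(n)$ for infinitely many $n$, then there is no black-box proof from $r$-round post-quantum games.*

*Proof.* Take the game, $R$ and $Q$ supplied for the query bound of $\mathcal A$. A simulator with error $1/(2Q)$ wins with probability at least $\tau+1/(2Q)-\nu$ infinitely often. □

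## 3 Robust Attacks

The following definition covers both parts of Theorem 1. It also allows the learner to fail on some parameters, which we need for Theorem 3.

**Definition 2.** A *robust attack* on a keyed family consists of a q.p.t. oracle algorithm $L$, a q.p.t. test $V$ and an inverse polynomial $\delta\le1$. Write $v(\pi,k)=\Pr[V(\pi,k)\text{ accepts}]$. Call $(\pi,k)$ *certified* if $v(\pi,k)\ge0.7$ and *vulnerable* if $v(\pi,k)\ge0.9$. We require that
$$\Pr[L^f(\pi)=k]\ge0.6\quad\text{whenever $(\pi,k)$ is certified and }\mathrm{dist}(f,c_{\pi,k})\le\delta.$$

When $\pi$ is understood we call the key $k$ certified. Since $L$ cannot give two different outputs each with probability $0.6$,
$$\mathrm{dist}(c_{\pi,k},c_{\pi,k'})>\delta\quad\text{for distinct certified keys }k,k'.\tag{1}$$

Our main technical result, proved in Section 4, is the following.

**Theorem 4.** *Suppose a keyed family has a robust attack, and let $r$ be a polynomial. There are a polynomially bounded $M\ge 24(\kappa+n)$ and an $r$-simulatable distribution $\mathcal A$ on $M$-query adversaries such that:*

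1. *With probability at least $1-e^{-n}$, the adversary $A\sim\mathcal A$ recovers the key of every vulnerable pair.*
2. *For any fixed $\pi$ and any fixed oracle, the $M$ queries of $A\sim\mathcal A$ are independent and uniform. The output is either $\bot$ or a key consistent with all the answers.*

*If $L$ and $V$ are classical, then the simulators are classical.*

**Proof of Theorem 1.** In case (b), let $V$ test membership in $C$. This gives a robust attack.

In case (a), raise the success probability to $0.9$ by majority vote, and let $q$ be the resulting number of examples. Algorithm $L$ prepares the examples from its oracle and runs the learner. The test $V(\pi,k)$ runs $L$ on $c_{\pi,k}$ and accepts if the output is $k$. The examples of two functions at distance $\eta$ have inner product $1-\eta$. By Fact 1 we have a robust attack with $\delta=1/(200q)$.

In both cases every pair in $C$ is vulnerable. Apply Theorem 4 and Lemma 1. □

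We will have to run $L$ on a quantum subroutine whose output is random on some inputs. The next lemma, proved in Appendix A, allows this.

**Lemma 2.** *There is a quantum algorithm which takes $\pi$ and a quantum circuit $B$ with $m$ input bits and one measured output bit, runs in time $\mathrm{poly}(n,|B|)$, and has the following property. Suppose $(\pi,k)$ is certified and $\Pr[B(x)\neq c_{\pi,k}(x)]\le1/3$ for all but a $\delta$ fraction of $x$. Then the algorithm outputs $k$ with probability at least $1/2$. If $L$ and $B$ are classical, so is the algorithm.*

## 4 Proof of Theorem 4

Set
$$\gamma=\delta/12,\qquad \lambda=|\pi|+2\kappa+n,\qquad \Gamma=n(r+n^2),\qquad M=\lceil2\Gamma\lambda/\gamma\rceil .$$
None of these parameters depends on the reduction.

### 4.1 The Adversary

A *node* is a tuple $w=(\pi,a_1,\dots,a_j)$ with $0\le j\le M$ and $a_i\in\{0,1\}$. For each $\pi$ the nodes form a binary tree of depth $M$. To draw $A\sim\mathcal A$, label all nodes independently. An internal node $w$ receives a uniform string $x(w)\in\{0,1\}^m$. A leaf $w$ receives a uniform threshold
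$$\theta(w)\in\{0.8+i2^{-n}/10:\ 0\le i<2^n\}.$$

A key $k$ is *consistent* with the leaf $(\pi,a_1,\dots,a_M)$ if $c_{\pi,k}(x(\pi,a_1,\dots,a_{j-1}))=a_j$ for all $j$. The next-message function of $A$ is as follows:

- At an internal node $w$, it returns the query $x(w)$.
- At a leaf $w$, it outputs the lexicographically first consistent key $k$ with $v(\pi,k)\ge\theta(w)$, or $\bot$ if there is none.

Property 2 is immediate. For Property 1, fix a vulnerable pair $(\pi,k)$. The key $k$ is consistent with the leaf reached on oracle $c_{\pi,k}$, and it passes every threshold. By (1), any other certified key is consistent with probability at most $(1-\delta)^M\le e^{-\lambda}$. A union bound over $\pi$ and the two keys gives Property 1.

It remains to simulate $\mathcal A$.

### 4.2 Finding a Predictor in the Reduction

Fix a p.p.t. machine $R$. At polynomial cost, we may assume that $R$ never calls a node twice, and that it calls a node other than a root only after calling its parent.

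By inserting idle steps, we may also assume that its execution consists of $r+1$ *phases* of exactly $n^D$ steps each, for a constant $D\ge1$. Each step calls at most one node, and communication with the challenger occurs only between phases. Let $T=(r+1)n^D$.

Fix the coins of $R$ and of the challenger; our bounds will hold for every such choice. Let $\rho=(\rho_1,\dots,\rho_T)$, where the $\rho_u=(x_u,\theta_u)$ are independent pairs consisting of a uniform string and a uniform threshold. Use $\rho_u$ to label the node called at step $u$. This produces the *true execution* of $R^A$ as a function of $\rho$. The node called at step $u$ is determined by $\rho_{<u}=(\rho_1,\dots,\rho_{u-1})$. A *state* consists of the configuration of $R$, including its coins, together with the record of all calls and replies so far.

We divide time into *blocks*. Each phase is a block of level $D$. A block of level $d\ge1$ consists of $n$ consecutive blocks of level $d-1$, and a block of level $0$ is a single step. Let $P(t)$ be the set of maximal blocks contained in $\{1,\dots,t-1\}$. These partition the steps before $t$, and $|P(t)|\le r+nD$.

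Suppose step $u$ of a block $J$ calls an internal node $w$ with parameter $\pi$. We predict that the correct answer to $x_u$ is the one which the reduction goes on to explore more. Formally, count the nodes called by the end of $J$ in the subtrees rooted at $w0$ and at $w1$. Let $\mathrm{guess}(J,u)$ be $1$ if the second count is larger, and $0$ otherwise. A key $k$ is *exposed at $(J,u)$* if
$$\Pr[\mathrm{guess}(J,u)\ne c_{\pi,k}(x_u)\mid\rho_{<u}]\le\gamma .$$
Two keys exposed at $(J,u)$ define concepts at distance at most $2\gamma$. By (1), at most one certified key is exposed there.

**Lemma 3.** *Fix $t\le T$. Except with probability $2Te^{-n}$, the following holds. If step $t$ calls a leaf, then every key consistent with that leaf is exposed at some $(J,u)$ such that $u\in J\in P(t)$ and step $u$ calls an ancestor of the leaf.*

The guess at step $u$ depends on later steps, so the usual concentration bounds for adapted sequences do not apply. We use instead the following form of a classical moment inequality; see Garsia [13].

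**Lemma 4.** *Let $Z_1,\dots,Z_T\ge0$ be functions of $\rho$ with $\sum_uZ_u\le\Gamma$ always. Put $\beta_u=\mathbb E[Z_u\mid\rho_{<u}]$. Then $\Pr[\sum_u\beta_u\ge y]\le2e^{-y/(2\Gamma)}$ for all $y$.*

**Proof of Lemma 4.** Let $Y=\sum_u\beta_u$. For every $u'$,
$$\mathbb E\Big[\sum_{u\ge u'}\beta_u\ \Big|\ \rho_{<u'}\Big]=\mathbb E\Big[\sum_{u\ge u'}Z_u\ \Big|\ \rho_{<u'}\Big]\le\Gamma.$$
We have $Y^j\le j!\sum_{u_1\le\dots\le u_j}\beta_{u_1}\cdots\beta_{u_j}$. The first $j-1$ factors are determined by $\rho_{<u_{j-1}}$, so in expectation the sum over $u_j$ contributes a factor of at most $\Gamma$. Repeating this gives $\mathbb E[Y^j]\le j!\,\Gamma^j$. Hence $\mathbb E[e^{Y/(2\Gamma)}]\le2$, and Markov's inequality finishes the proof. □

**Proof of Lemma 3.** Fix a key $k$ and a step $u_0<t$. If step $u_0$ calls a root $\pi$, let $w_0,\dots,w_M$ be the path from that root obtained by answering according to $c_{\pi,k}$. Say that a step $u<t$ is *on the path* if it calls one of $w_0,\dots,w_{M-1}$. If $u_0$ does not call a root, no step is on the path. Since ancestors are called first, whether $u$ is on the path is determined by $\rho_{<u}$.

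Let $J(u)$ be the block of $P(t)$ containing $u$. Set $Z_u=1$ if $u$ is on the path and $\mathrm{guess}(J(u),u)\ne c_{\pi,k}(x_u)$, and set $Z_u=0$ otherwise.

We bound $\sum_u Z_u$ as in the analysis of the halving algorithm [23]. The steps on the path within a block $J\in P(t)$ call consecutive nodes $w_a,\dots,w_b$. Let $N_j$ be the number of nodes in the subtree of $w_j$ which have been called by the end of $J$. Then
$$T\ge N_a\ge\dots\ge N_b\ge1.$$
If $j<b$ and the guess at $w_j$ is wrong, then the subtree of the sibling of $w_{j+1}$ contains at least $N_{j+1}$ called nodes, so $N_{j+1}\le N_j/2$. Thus $J$ contains at most $1+\log_2T$ wrong guesses. For large $n$,
$$\sum_uZ_u\le(r+nD)(1+\log_2T)\le\Gamma .$$

Suppose that step $t$ calls $w_M$, and that $k$ is exposed at none of the pairs $(J(u),u)$ with $u$ on the path. There are $M$ such steps, and each has $\beta_u>\gamma$. By Lemma 4 this event has probability at most $2e^{-\gamma M/(2\Gamma)}\le2e^{-\lambda}$. A union bound over $u_0$ and $k$ proves the lemma. □

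### 4.3 The Simulator

The simulator maintains a list $K$ of candidate keys. After each block, it tries to learn the keys exposed in that block. Wrong candidates do no harm, because candidates are checked before use.

Let $\varepsilon\le0.1$ be an inverse polynomial to be chosen later. We define a quantum procedure $\mathrm{Run}(J,\sigma,K,\rho_J)$ with classical input and output. It receives a state $\sigma$ for the start of $J$, a list $K$, and the part $\rho_J$ of $\rho$ indexed by $J$. It returns a state for the end of $J$.

**If $J=\{t\}$ has level 0,** run one step of $R$. Answer a call to an internal node with $x_t$. For a call to a leaf, estimate $v(\pi,k)$ to within $\varepsilon$ for each consistent $k\in K$, with total failure probability at most $2^{-n}$. Answer with the lexicographically first such key whose estimate is at least $\theta_t$, or with $\bot$ if there is none.

**If $J$ consists of blocks $J_1,\dots,J_n$,** put $\sigma_0=\sigma$ and do the following for $i=1,\dots,n$.

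1. Compute $\sigma_i=\mathrm{Run}(J_i,\sigma_{i-1},K,\rho_{J_i})$.
2. For each $u\in J_i$ which according to $\sigma_i$ calls an internal node, say with parameter $\pi$, make $n$ independent trials of the following kind.
   - Draw fresh values for $\theta_u$ and for all $\rho_{u'}$ with $u<u'\in J_i$. Let $\tilde\rho(x)$ be $\rho_{J_i}$ with these values substituted and with $x$ in place of $x_u$.
   - Let $B(x)$ be the circuit which computes $\mathrm{Run}(J_i,\sigma_{i-1},K,\tilde\rho(x))$ and outputs the value of $\mathrm{guess}(J_i,u)$ read from the resulting state, or $0$ if this is undefined.
   - Apply Lemma 2 to $\pi$ and $B$ to obtain a candidate key.
3. Add all candidates from Step 2 to $K$.

Finally return $\sigma_n$. Changes to $K$ are local to the call.

The player $S$ chooses $\rho$ and the coins of $R$, starts with an empty list, and performs Steps 1–3 with the phases in place of $J_1,\dots,J_n$. Between phases it relays messages between $R$ and the challenger. No block contains such a message, so the challenger is never rewound.

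Lists always have at most $nT$ entries. The cost of Run at level $d+1$ is polynomial in $n$, $T$ and its cost at level $d$. Since $D$ is constant, $S$ runs in time $\mathrm{poly}(n,1/\varepsilon)$. It is classical if $L$ and $V$ are classical.

We now bound the error. Let $J$ be a block with first step $t$. Call $K$ *complete for $J$* if it contains every certified key exposed at a pair $(J',u)$ with $u\in J'\in P(t)$. This condition depends only on $\rho_{<t}$.

Let $e(J,\rho)$ be the supremum, over complete lists, of the probability that Run, started in the true state, fails to return the true state at the end of $J$. Let $e_d$ be the maximum of $\mathbb E_\rho[e(J,\rho)]$ over blocks of level $d$. Theorem 4 follows from two lemmas.

**Lemma 5.** $e_0\le20M\varepsilon+2^{-\Omega(n)}$.

**Lemma 6.** *For $d<D$ we have $e_{d+1}\le(2T/\gamma)e_d+T(3/4)^n$. Moreover, $S$ departs from the true execution with probability at most $(2T/\gamma)e_D+T(3/4)^n$.*

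Indeed, the total error is at most
$$(2T/\gamma)^{D+1}\big(20M\varepsilon+2^{-\Omega(n)}\big).$$
The first factor is a polynomial which does not depend on $\varepsilon$. A suitable inverse polynomial $\varepsilon$ therefore makes the error at most $1/Q(n)$.

**Proof of Lemma 5.** Only a call to a leaf can be answered incorrectly. Suppose the conclusion of Lemma 3 holds at step $t$; this event is determined by $\rho_{<t}$. Let $X$ be the set of certified keys consistent with the leaf. Every complete list contains $X$. Also $|X|\le M$, since each ancestor accounts for at most one certified key.

Suppose all the estimates are accurate. An uncertified key has estimate below $0.8$, so both Run and $A$ reject it. The two therefore give the same answer unless $|\theta_t-v(\pi,k)|\le\varepsilon$ for some $k\in X$. This last event does not depend on the list. Since $\theta_t$ is independent of $\rho_{<t}$, it has probability at most $M(20\varepsilon+2^{-n})$. Adding $2Te^{-n}$ for Lemma 3 and $2^{-n}$ for the estimates gives the bound. □

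**Proof of Lemma 6.** Let $t$ and $t_i$ be the first steps of $J$ and $J_i$. Then $P(t_i)=P(t)\cup\{J_1,\dots,J_{i-1}\}$.

Fix $\rho$. Suppose that iteration $i$ begins with the true state and with a list complete for $J_i$. Step 1 then fails with probability at most $e(J_i,\rho)$. If it succeeds, and Step 2 finds all certified keys exposed in $J_i$, the next iteration begins with the same two properties.

Call $u\in J_i$ *unreliable* if $\mathbb E[e(J_i,\cdot)\mid\rho_{<u}]>\gamma$. Suppose that $u$ is not unreliable and that a certified key $k$ is exposed at $(J_i,u)$.

For uniform $x$, the sequence $\tilde\rho(x)$ is distributed as $\rho_{J_i}$ conditioned on $\rho_{<u}$. Nothing before $J_i$ has been changed, so the starting state is still the true one and the list is still complete. The true guess is wrong with probability at most $\gamma$, and Run fails with probability at most $\gamma$. Hence
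$$\Pr[B(x)\ne c_{\pi,k}(x)]\le2\gamma,$$
where the probability is over $x$, the fresh values and the measurements of $B$.

By Markov's inequality, for at least half of the choices of fresh values this error is at most $4\gamma$. For such a choice, $B(x)$ errs with probability more than $1/3$ on at most a $12\gamma=\delta$ fraction of inputs. By Lemma 2, each trial finds $k$ with probability at least $1/4$. All $n$ trials fail with probability at most $(3/4)^n$.

Summing over the possible first failures gives
$$e(J,\rho)\le\sum_{i}\Big(e(J_i,\rho)+\sum_{u\in J_i}\big(\mathbf 1[u\text{ is unreliable}]+(3/4)^n\big)\Big).$$
By Markov's inequality each $u$ is unreliable with probability at most $e_d/\gamma$. There are at most $T$ sub-blocks and at most $T$ steps, so taking expectations gives the recurrence. The same argument applied to the phases gives the bound for $S$. □

## 5 Proof of Theorem 2

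We use a simplified form of Servedio's password construction [30], on a domain so small that a $\delta$ fraction of it contains no point.

Let $\ell$ be the largest even integer not exceeding $\min(n,\frac12\log(1/\delta))$. Then $\ell=\omega(\log n)$. By [17, 19, 25], any one-way function yields a pseudorandom permutation $P_s$ on $\{0,1\}^\ell$, with seeds of length $\mathrm{poly}(n)$ and a black-box proof of security.

A key is a pair $(s,y)$ with $y\in\{0,1\}^\ell$. It defines three tables indexed by $z\in\{0,1\}^\ell$:
$$F_0(z)=P_s(z),\qquad F_1(z)=P_s(z\oplus y),\qquad F_2(z)=\begin{cases}s&\text{if }z=y,\\0&\text{otherwise.}\end{cases}$$
The concept returns a requested bit of a requested table entry. Its domain has size $2^\ell\,\mathrm{poly}(n)<1/\delta$, so any function within distance $\delta$ of the concept is equal to it.

The function $(a,z)\mapsto F_a(z)$, for $a\in\{0,1\}$, is two-to-one with XOR mask $(1,y)$. Simon's algorithm [32] finds $y$, after which $s=F_2(y)$ can be read directly.

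Now let $A$ be an $M$-query adversary which recovers every key. Given an oracle $P$, choose $y$ at random and run $A$, using $P$ in place of $P_s$ and answering $0$ on the third table. Accept if $A$ queries $F_2$ at $y$ or outputs a key with second component $y$.

If $P=P_s$, this test always accepts. Suppose instead that $P$ is a random function. Until $A$ has queried both $F_0(z)$ and $F_1(z\oplus y)$ for some $z$, its view can be coupled with one in which $F_0,F_1$ are independent random functions unrelated to $y$. The test therefore accepts with probability $O(M^2/2^\ell)$. This gives the required reduction. □

## 6 Consequences for Classical Cryptography

We recall the three notions in Theorem 3. In each case the adversary receives $\pi$ and makes classical queries of its choice.

- A hash function $H_\pi$ is *correlation robust* if $x\mapsto H_\pi(x\oplus k)$ is pseudorandom for a secret $k$. This is the chosen-input definition, as in [18]. Our result does not cover the original random-input definition of [20].
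- A function $F_\pi$ is *secure against XOR related-key attacks* [4] if $(\Delta,x)\mapsto F_\pi(k\oplus\Delta,x)$ is indistinguishable from an oracle which uses an independent random function, or permutation, for each $\Delta\in\{0,1\}^\kappa$.
- The *Even–Mansour cipher* [12] is $x\mapsto P_\pi(x\oplus k)\oplus k'$, where $P_\pi$ is a public permutation.

### 6.1 Proof of Theorem 3

Each of the three oracles contains a shift of a known function. The following lemma handles all such shifts, including those for which the key is not determined by the function.

**Lemma 7.** *Let $c_{\pi,k}(x)=g_\pi(x\oplus k)$, where $g_\pi:\{0,1\}^\kappa\to\{0,1\}$ is polynomial-time computable and $\kappa=\omega(\log n)$. Fix any distribution on $(\pi,k)$ and any polynomial $r$. There are two $r$-simulatable distributions on adversaries making polynomially many queries, and a negligible $\nu$, such that for each large $n$ one of the two has the following property. With probability at least $1-\nu$, the chosen adversary accepts $c_{\pi,k}$ with probability at least $1/2-\nu$, and accepts a random function with probability at most $\nu$.*

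*Proof.* We use Fourier sampling for the Boolean hidden shift problem, as in [14]. Let $G=(-1)^{g_\pi}$ and $\mu(z)=\hat G(z)^2$. A quantum computer can sample from $\mu$ given only $\pi$. Put $N=7(\kappa+n)$. Let $V(\pi,k)$ accept if $N$ samples from $\mu$ span $\mathbb F_2^\kappa$.

The learner $L^f$ prepares $N$ copies of
$$2^{-(\kappa+1)/2}\sum_x\big(G(x)|0,x\rangle+(-1)^{f(x)}|1,x\rangle\big)$$
and measures each in the Hadamard basis. If $f=c_{\pi,k}$, transforming the second register gives
$$2^{-1/2}\sum_z\hat G(z)\big(|0\rangle+(-1)^{z\cdot k}|1\rangle\big)|z\rangle .$$
Each outcome is thus $(z\cdot k,z)$ with $z\sim\mu$, and Gaussian elimination recovers $k$ with probability at least $v(\pi,k)$.

Changing $f$ on a $\delta$ fraction of inputs gives a state with inner product $1-\delta$ with the original. By Fact 1 this is a robust attack with $\delta=1/(200N)$. The value $v(\pi,k)$ does not depend on $k$. Call $\pi$ *regular* if this value is at least $0.9$.

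**Case 1: $\pi$ is regular with probability at least $1/2$.** Use the adversary of Theorem 4, and accept if its output is not $\bot$. With probability at least $1-e^{-n}$, it accepts $c_{\pi,k}$ for every regular $\pi$ and every $k$.

On a random function, Property 2 shows that it accepts with probability at most $M^2 2^{-\kappa}+2^{\kappa-M}$, averaged over the adversary. Markov's inequality gives the claim.

**Case 2: $\pi$ is irregular with probability more than $1/2$.** For irregular $\pi$, the function $g_\pi$ has an approximate period which can be found from $\pi$ alone. Draw $n$ batches of $N$ samples from $\mu$. If every batch spans, output $\bot$. Otherwise output a nonzero $\Delta$ orthogonal to some batch, together with $n$ uniform points $x_1,\dots,x_n$.

To draw the adversary, fix an independent outcome of this experiment for each $\pi$. The adversary rejects if the outcome is $\bot$. Otherwise it queries all pairs $x_i,\ x_i\oplus\Delta$, and accepts if the two answers agree for at least $3n/4$ of the pairs. This distribution is simulatable: run the experiment when $R$ first mentions $\pi$, and store the result.

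For irregular $\pi$ the outcome is $\bot$ with probability at most $0.9^n$. By Parseval's identity,
$$\Pr_x[g_\pi(x)\ne g_\pi(x\oplus\Delta)]=\Pr_{z\sim\mu}[z\cdot\Delta=1].$$
The probability that some $\Delta$ for which this quantity exceeds $0.1$ is orthogonal to some batch is at most $n2^\kappa\,0.9^N\le n2^{-n}$. Outside these events, each pair agrees under $c_{\pi,k}$ with probability at least $0.9$.

Under a random function, the $2n$ points are distinct except with negligible probability, and then each pair agrees independently with probability $1/2$. Chernoff's bound, followed by Markov's inequality over the choice of adversary, gives the claim. □

We now prove the three parts of Theorem 3.

For (i), let $g_\pi$ be the first bit of $H_\pi$.

For (ii), let $g_\pi(y)$ be the first bit of $F_\pi(y,0)$. The first bit returned by the query $(\Delta,0)$ is $c_{\pi,k}(\Delta)$. In the ideal experiment it is a random function of $\Delta$.

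For (iii), let $g_\pi$ be the first bit of $P_\pi$. The first bit of the cipher is either $c_{\pi,k}$ or its complement. Run the adversary of Lemma 7 on both possibilities, and accept if either run accepts.

In each case the advantage is at least $1/2-3\nu>1/4$. One of the two distributions works for infinitely many $n$, so Lemma 1 applies.

It remains to prove the unconditional statement. In a fully black-box construction, $g$ and $R$ access the primitive as an oracle $O$. For every $O$, the reduction must turn a successful adversary into an inverter, or a collision finder, with success probability at least $1/Q(n)$. Here the output length of the primitive is $n^{\Omega(1)}$.

All our algorithms use $g$ and $R$ only by running them, and none of our estimates depends on $O$. Hence the two simulators make polynomially many quantum queries to $O$. For every $O$ and every large $n$, one of them succeeds with probability at least $1/(3Q)$. Choosing between them at random gives a single algorithm which succeeds with probability at least $1/(6Q)$ for every $O$.

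For permutations, random self-reduction and repetition then give a bounded-error inverter with polynomially many queries. But inverting a permutation on $\ell$ bits requires $\Omega(2^{\ell/2})$ quantum queries [2]. For hashing, $q$ quantum queries find a collision in a random function with $\ell$-bit outputs with probability only $O(q^3/2^\ell)$ [36]. Both cases give a contradiction. □

### 6.2 Three Further Examples

In the first two examples we show that even the hardness of key recovery has no black-box proof from bounded-round post-quantum assumptions. The same then holds for pseudorandomness, since a recovered key can be checked on $\kappa+n$ fixed output bits.

**The Legendre function [11].** Let $p$ be a public $n$-bit prime and let $0\le k<p$. For $0\le x<2^{2n}$, let $c_{p,k}(x)=1$ exactly when $x+k$ is a quadratic nonresidue modulo $p$. Van Dam, Hallgren and Ip [10] give an efficient measurement which recovers $k$ with probability $1-o(1)$ from the state $(p-1)^{-1/2}\sum_{x\in\mathbb F_p}\left(\frac{x+k}{p}\right)|x\rangle$.

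Let $f$ be within $\delta=10^{-4}$ of $c_{p,k}$. Choose at random an interval $\{jp,\dots,jp+p-1\}$ contained in the domain. These intervals cover at least half of the domain, so with probability at least $0.9$ the error rate on the chosen one is at most $20\delta$. The phase state of $f$ on this interval then has inner product at least $1-40\delta-o(1)$ with the state above. By Fact 1 the key is recovered with overall probability greater than $2/3$, and Theorem 1(b) applies.

**Functions whose seed is their XOR mask.** Servedio [30, Section 4.1] observes that his separation would be immediate if there were a pseudorandom family $g_s:\{0,1\}^n\to\{0,1\}^n$ in which each $g_s$, $s\neq0$, is two-to-one with mask $s$. Consider any efficiently computable family with this two-to-one property.

Encode $g_s$ by the concept $(x,j)\mapsto g_s(x)_j$, padding the range of $j$ to a power of two with zero outputs. An oracle with error rate $\delta$ gives $g_s(x)$ correctly for all but a $2n\delta$ fraction of $x$. Simon's algorithm finds $s$ with probability $1-o(1)$ from $2n$ copies of $2^{-n/2}\sum_x|x,g_s(x)\rangle$. By Fact 1, Theorem 1(b) applies with $\delta=1/(800n^2)$.

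**Circular correlation robustness [9, 18].** This property is used to justify free-XOR garbling. It asks that $(x,b)\mapsto H_\pi(x\oplus k)\oplus bk$ be pseudorandom to adversaries which never query both $(x,0)$ and $(x,1)$. As before, $\kappa=\omega(\log n)$.

Encode this oracle bit by bit as in the previous example. There is now a *classical* robust attack, with $\delta=1/(12\kappa)$ and $V$ always accepting. It chooses $x$ at random and XORs the two values at $x$.

Take the adversary of Theorem 4, make it reject rather than repeat an $x$, and let it accept if it finds a key. It accepts the real oracle with overwhelming probability. It accepts a random oracle with probability at most $2^\kappa(3/4)^M$, since at least half of the bit positions are not padding. By Markov's inequality, all but a negligible fraction of these adversaries are successful. The simulator is classical. Hence circular correlation robustness has no black-box proof from any bounded-round assumption which holds against classical algorithms.

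We do not know whether Theorem 4 extends to quantum reductions, whose states cannot be copied for rewinding.

## A Proof of Lemma 2

We round the acceptance probability of $B$ at an independent random threshold for each input.

Let $q\ge1$ bound the number of queries of $L$, and let $W$ be the least power of two which is at least $(100q)^2$. The possible thresholds are $0.4+0.2i/W$ for $0\le i<W$. Write $b(x)=\Pr[B(x)=1]$.

Suppose first that we have a table of independent uniform thresholds $\eta_x$. Run $L(\pi)$, with measurements deferred, and implement each query as follows, using fresh workspace. Run $B(x)$ coherently $\mathrm{poly}(W,n)$ times, so as to estimate $b(x)$ with error less than $0.1/W$ except with probability $2^{-2n}$. Flip the answer bit if the estimate is at least $\eta_x$. Then undo the estimation.

For the analysis, let $\eta^*_x$ be a threshold closest to $b(x)$. Every other threshold is at distance at least $0.1/W$ from $b(x)$. We can generate the table in two independent stages:

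1. Choose each $\eta'_x$ uniformly among the thresholds other than $\eta^*_x$.
2. Put each $x$ into a set $Z$ independently with probability $1/W$. Set $\eta_x=\eta^*_x$ for $x\in Z$, and $\eta_x=\eta'_x$ otherwise.

Define $f(x)=\mathbf 1[b(x)\ge\eta'_x]$. This function is independent of $Z$. It agrees with $c_{\pi,k}$ wherever $B$ has error at most $1/3$, so $L^f(\pi)$ outputs $k$ with probability at least $0.6$.

Both the implemented query and a query to $f$ are controlled on $x$. For $x\notin Z$ they differ in norm by at most $2^{1-n}$ on clean workspace. Let $\psi_j$ be the state of $L^f$ before its $j$-th query, and let $\Pi_Z$ project the query register onto $Z$. By the hybrid argument of [5], the final states of the two computations are at distance at most
$$\sum_{j=1}^q\big(2\|\Pi_Z\psi_j\|+2^{1-n}\big).$$
Since $\psi_j$ is independent of $Z$, we have $\mathbb E\|\Pi_Z\psi_j\|\le W^{-1/2}$. The expected distance is thus at most $0.02+q2^{1-n}$, and the algorithm outputs $k$ with probability at least $1/2$.

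Finally, the algorithm makes $2q$ queries to the table. A $4q$-wise independent function is perfectly indistinguishable from a random function under $2q$ quantum queries [35], so the table can be implemented in polynomial time.

If $L$ and $B$ are classical, choose the thresholds as they are needed and estimate $b(x)$ by sampling. The same coupling shows that the computation differs from that of $L^f$ with probability at most $q/W+q2^{-2n}$. □
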